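# The Computational Threshold for Clustering within Sequential Data of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A Block Markov Chain (BMC) of order $r$ produces a sequence on $n$ states in which the hidden cluster of each observation depends on the clusters of the $r$ preceding ones. When $r=1$, the clusters can be found efficiently from a path of nearly linear length. Real sequences often have longer memory, and it has not been known how much data an efficient algorithm then needs.

We determine this amount, up to an arbitrarily small power of $n$, for every order and every number of clusters. The cluster proportions and transition probabilities may depend on $n$ in any way, provided that they stay bounded away from zero. Above the threshold, a polynomial-time algorithm recovers the clusters exactly without knowing these parameters. Below it, all estimators of low degree fail.

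The threshold shows that signals of different orders reinforce one another. For fixed identifiable parameters it can be as large as $n^{(r+1)/2}$, although exhaustive search classifies almost all states from $\omega(n)$ observations. If the states are assigned to clusters independently, however, the fluctuations of the cluster sizes always bring it below $n^2$.

## 1 Introduction

A sequence over a large alphabet becomes easier to understand once the symbols that play the same role have been grouped together. BMCs turn this into a statistical problem. For first-order BMCs with fixed parameters, Sanders, Proutière and Yun [2] showed that an efficient algorithm needs the same order of observations as the best possible one.

Van Werde, Senen-Cerda, Kosmella and Sanders [1] applied that algorithm to real data and met two difficulties. The first is memory. Their information criterion selected order two for both DNA and animal movement. They defined BMCs of order $r$, but noted that the natural frequency matrix then has $n^r\times n$ entries, which can make spectral clustering infeasible. The second is that signals of different orders occur together and with very different strengths. Their stock market data had a strong 0th-order component and at most a faint first-order one.

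To see why memory matters, think of words and their grammatical classes. The class of a word may depend on the two preceding classes jointly while being unrelated to each of them separately. Counting pairs then reveals nothing, and most triples are never observed. Yet a slight difference in word frequencies, too weak to classify any single word, might make the triples usable.

This raises three questions:

1. How long must the path be before a given higher-order BMC can be clustered efficiently?
2. If the path is shorter, what can still be learned about the clusters?
3. How do signals of different orders and strengths interact?

### 1.1 Contributions

To every way $\rho$ of merging clusters we associate a path length $\ell_\rho$. It is defined by a closure condition on convex sets whose dimension is smaller than the number of clusters. We prove that $\ell_\rho$ is the cost of seeing more than the merged clusters:

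- One polynomial-time algorithm keeps refining its partition until it reaches the true one, or a merger whose cost is comparable to or larger than the path length (Theorem 1).
- Below $\ell_\rho$, estimators of degree $n^c$ learn essentially nothing beyond the merged clusters, even if these are given to them (Theorem 2).

The threshold for exact recovery is therefore $\ell_*=\max_\rho\ell_\rho$. The lower bound is unconditional, but it concerns a restricted class of estimators. Both theorems leave a margin $n^\delta$, with $\delta>0$ arbitrary.

### 1.2 Summary of the thresholds

Two clusters already display the interaction between orders. Fix a chain in which any $k-1$ cluster labels are independent and uniform, but some $k\ge3$ labels are not. Corollary 3 gives the following thresholds.

| Cluster sizes | Order of $\ell_*$ |
|---|---|
| Exactly equal | $n^{k/2}$ |
| Differing by one | $\min\{n^{k/2},\,n^{3-2/(k-1)}\}$ |
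| Given by fair coin flips | $n^{2-1/(k-1)}$ |

Take $k=4$ in the last row. The state frequencies alone require $n^2$ observations, and so does the four-point signal alone. Together they require $n^{5/3}$. A faint 0th-order component can thus make a higher-order component accessible.

### 1.3 Related literature

**Clustering in Markov chains.** First-order chains are treated in [2, 3]. Zhou et al. [4] aggregate the states of higher-order chains by estimating the transition tensor. Higher-order BMCs are also class-based language models [5] with uniform emissions. We know of no earlier matching bounds for their efficient clustering.

**Computational exponents.** Exponents $k/2$ are known for planted constraint satisfaction [6] and for testing in generalized block models [7]. The closest result in form is that of Damian, Lee and Bruna [8], who characterize Gaussian multi-index models by an integer "leap". These works concern conditionally independent observations. Corollary 4(a) is the sequential analogue of a leap theorem, but the table shows that the integer $k$ does not determine the threshold in general. Worst-case hardness of sequence prediction is derived from planted problems in [9, 10].

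**Algorithmic ideas.** Our closure condition is modeled on the density evolution of message passing [11]. Tensor unfolding, and the observation that weak side information can start a tensor power iteration, come from [12]. Power iteration with fresh samples comes from [13].

**Low-degree estimation.** Our lower bound builds on the cumulant method of Schramm and Wein [14]. Sharper methods and applications to hypergraphs appear in [15, 16]. Priors with fixed cluster sizes are handled in [17, 18], and Lemma 10 below is a bound of the type developed in [17, 19]. The new steps are a cumulant bound for observations that remain dependent given the clusters, and a spanning-tree argument that matches this bound to the algorithm for all parameters.

### Structure of this paper

Section 2 states the problem and Section 3 defines the model and the threshold. Section 4 contains the results and Section 5 concludes. The proofs are in the appendices.

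## 2 Problem formulation

We observe a path $X_{1:\ell}$ in $[n]$. An unknown map $\sigma:[n]\to[K]$ gives each state a *label*. The clusters are $\mathcal V_a=\sigma^{-1}(a)$, and their proportions are $\alpha_a=\#\mathcal V_a/n$.

Let $\rho$ be a partition of $[K]$ into *classes*, and let $\rho(a)$ be the class of $a$. We call $\rho$ *coarse* if some class contains at least two labels. An algorithm *resolves* $\rho$ if it outputs exactly the partition of $[n]$ induced by $\rho\circ\sigma$. *Exact recovery* means resolving the partition into singletons.

Throughout, $K\ge2$, $r\ge1$ and $c_0,C_0>0$ are fixed, $n\to\infty$, and $\ell\le n^{C_0}$. Constants $c,C>0$ may change between lines. In the two theorems and their proofs, they depend only on these fixed quantities and on $\delta$.

## 3 Preliminaries

### 3.1 Models

#### 3.1.1 Main model: BMC of order $r$

Let $(Y_t)_{t\in\mathbb Z}$ be a stationary Markov chain of order $r$ on $[K]$ with kernel $p$. Given $Y$, the observations are independent, and $X_t$ is uniform on $\mathcal V_{Y_t}$. We assume that
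$$\alpha_a\ge c_0\quad\text{and}\quad p(b\mid a_1,\dots,a_r)\ge c_0$$
for all labels. Otherwise $\alpha$ and $p$ may depend arbitrarily on $n$.

Define
$$\varphi(a_0,\dots,a_r)=\frac{\mathbb P[Y_{0:r}=(a_0,\dots,a_r)]}{\alpha_{a_0}\cdots\alpha_{a_r}}.$$
The pair $(\alpha,p)$ is *identifiable* unless there are labels $a\ne b$ such that replacing a coordinate $a$ by $b$ never changes $\varphi$. Two such clusters could be merged without changing the law of $X$.

#### 3.1.2 Other models for illustration

**Parity chains.** Let $r\ge2$ and $Y_t=\xi_tY_{t-1}\cdots Y_{t-r}$, where the $\xi_t$ are independent signs with mean $1/2$. Within a window of $r+1$ labels, any $r$ are independent. Nevertheless, $Y_tY_{t-r-1}=\xi_t\xi_{t-1}$ has mean $1/4$. With equal clusters, Corollary 3 gives $\ell_*\asymp n$. Treating the windows as independent samples would thus suggest the wrong exponent.

**Marker chains.** Given $\psi:[K]^{r+1}\to[-1,1]$, weight each label sequence by $\prod_t(1+\frac12\psi(y_{t:t+r}))$. By the Perron–Frobenius theorem, the limit over growing intervals is a stationary chain of order $r$ with a positive kernel. We use two choices.

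- For labels $\pm1$ and $r=2k+2$, let $\psi=d_1\cdots d_k$ on words $(+)^{k+1}(-)\,d_1\cdots d_k\,(-)$, and $\psi=0$ elsewhere.
- For labels $(a,b)\in\{0,1\}\times\{\pm1\}$ and $k=r+1$, let $\psi=b_0\cdots b_r$ if $(a_0,\dots,a_r)=(1,0,\dots,0)$, and $\psi=0$ elsewhere.

In both cases, two windows on which $\psi\ne0$ cannot overlap. Every nonconstant term in the expanded product therefore has at least $k$ centered factors at distinct times. Hence any $k-1$ labels are independent and uniform, while the product of the $k$ signs in a window has a nonzero mean. With equal clusters the second chain has $\varphi=1+\psi/2$ and is identifiable.

### 3.2 Traps and the threshold

Fix a coarse partition $\rho$ and put $Z_t=\rho(Y_t)$. For functions on $[K]$, write $\langle f,g\rangle=\sum_a\alpha_af(a)g(a)$. A *signal* is a function whose $\alpha$-mean is zero on each class. Let $H$ be the space of signals, and let $\Pi$ be the orthogonal projection onto $H$. Thus $\Pi$ subtracts class means.

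A *context* consists of $j\ge0$ distinct nonzero lags $s_1,\dots,s_j\in\mathbb Z$ and a weight $W$. The weight is a function of finitely many $Z_t$ with $\mathbb E W^2\le1$. The associated *context map* $\Gamma:H^j\to H$ is defined by
$$\langle f_0,\Gamma(f_1,\dots,f_j)\rangle=\mathbb E\Big[W f_0(Y_0)\prod_{i=1}^jf_i(Y_{s_i})\Big]\qquad(f_0\in H).\tag{1}$$
Let $\mathcal B_0=\{f\in H:\|f\|_\infty\le n^{-1/4}\}$.

**Definition.** A *trap at length* $\ell$ is a closed, convex, symmetric set $\mathcal B\subset H$ with the following properties.

- **(T1)** $\mathcal B_0\subset\mathcal B$, and $\|f\|_\infty\le1$ for all $f\in\mathcal B$.
- **(T2)** If $f,g\in\mathcal B$ and $z$ is a class, then $\mathbf 1_zf\in\mathcal B$ and $\Pi(fg)\in\mathcal B$.
- **(T3)** For every context and all $f_1,\dots,f_j\in\mathcal B$, we have $\sqrt{\ell/n}\,\Gamma(f_1,\dots,f_j)\in\mathcal B$.

Let $\ell_\rho$ be the supremum of the lengths at which a trap exists, and put $\ell_*=\max_{\rho\text{ coarse}}\ell_\rho$.

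The ball $\{f\in H:\|f\|_\infty\le1/2\}$ shows that $\ell_\rho\ge cn$. Also, for any trap,
$$\Pi(f_1\cdots f_j)\in jK\mathcal B\qquad(f_1,\dots,f_j\in\mathcal B).\tag{2}$$
This follows by induction, on splitting $f_1\cdots f_{j-1}$ into its projection and its class means.

To interpret the definition, suppose that an algorithm holds, for each state $x$, the number $f(\sigma(x))$ plus noise of unit size. Such scores can be multiplied, which gives (T2). They can also be collected around the roughly $\ell/n$ visits to a state, which gives (T3). The radius $n^{-1/4}$ is the strength that revealing the labels of $\sqrt n$ random states would provide. Our algorithm receives no labels, but a spectral step takes their place.

### 3.3 Method for evaluating hardness

A function of $X_{1:\ell}$ has *degree at most* $D$ if it is a sum of functions that each depend on at most $D$ observations; see [7]. This includes all polynomials of degree $D/k$ in the counts of $k$-tuples, at any lags. Failure at degrees much larger than $\ln n$ is standard evidence of computational hardness, though it does not imply hardness for every problem [20].

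An *estimator of degree $D$ given $\rho$* is a matrix $F=(F_{xy})$ whose entries have degree at most $D$ for each fixed value of $\rho\circ\sigma$ and $Z_{1:\ell}$. Its dependence on those two objects is unrestricted. With $\sigma$ uniform among the assignments with proportions $\alpha$, put
$$\mathrm{MSE}(F)=\frac1{n^2}\sum_{x,y}\mathbb E\big(F_{xy}-\mathbf 1[\sigma(x)=\sigma(y)]\big)^2.$$
Write $\beta_z=\sum_{a\in z}\alpha_a$. The *baseline* $F^\circ_{xy}$ equals $\sum_{a\in z}(\alpha_a/\beta_z)^2$ if $x$ and $y$ both have class $z$, and equals zero if their classes differ. It ignores the path, and $\mathrm{MSE}(F^\circ)\ge c$ for coarse $\rho$.

## 4 Results

### 4.1 The threshold for arbitrary parameters

**Theorem 1.** *For every $\delta\in(0,1)$ there is a polynomial-time algorithm, which does not use $\alpha$ or $p$, with the following property. For every $\sigma$, with probability $1-o(1)$, it either recovers the clusters exactly or resolves a coarse partition $\rho$ with $\ell_\rho\ge n^{-\delta}\ell$. In particular, it achieves exact recovery if $\ell>n^\delta\ell_*$.*

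**Theorem 2.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for large $n$. If $\rho$ is coarse and $\ell\le n^{-\delta}\ell_\rho$, then every estimator $F$ of degree at most $n^c$ given $\rho$ satisfies*
$$\mathrm{MSE}(F)\ge\mathrm{MSE}(F^\circ)-n^{-c}.$$

Together, the theorems also address the second question. Whatever the algorithm leaves unresolved at length $\ell$ is inaccessible to low-degree estimators at length $n^{-2\delta}\ell$.

### 4.2 Explicit thresholds

**Corollary 3 (two clusters).** *Let $K=2$, let $e$ span $H$ with $\|e\|_\infty=1$, and put*
$$\Delta_j=\sup_{t_1<\dots<t_j}\Big(\mathbb E\prod_{i=1}^je(Y_{t_i})\Big)^2.$$
*Then*
$$\ell_*=\langle e,e\rangle^2\,n\sup_{n^{-1/2}\le m\le1}\ \inf_{j\ge1}\frac{m^{2-j}}{\Delta_j}.\tag{3}$$
*In particular, fix a kernel under which any $k-1$ labels are independent and uniform but some $k\ge3$ are not. If $\varepsilon=|\alpha_1-\alpha_2|\to0$, then*
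$$\ell_*\asymp\min\big\{n^{k/2},\ n\,\varepsilon^{-2(k-2)/(k-1)}\big\}.$$

Marker chains provide such a kernel for every $k$.

**Corollary 4 (fixed kernels).** *Let $p$ be fixed and let $\alpha\to\alpha^\infty$, where $(\alpha^\infty,p)$ is identifiable.*

*(a) If $\alpha=\alpha^\infty$, then $\ell_\rho\asymp n^{\max(k_\rho,2)/2}$. Here $k_\rho-1$ is the least number of lags of a nonzero context map.*

*(b) Always $\ell_*=O(n^{(r+1)/2})$. For every $r$, this order is attained with four clusters.*

*(c) Suppose that the labels of the states are drawn independently from $\alpha^\infty$. Then, at the realized proportions,*
$$\ell_*=O_{\mathbb P}\big(n^{2-1/((K-1)(r-1)+1)}\big).$$

The superlinear thresholds in Corollary 4 are not caused by a lack of information.

**Proposition 5.** *Under the assumptions of Corollary 4, if $\ell=\omega(n)$, then an exhaustive search misclassifies $o_{\mathbb P}(n)$ states, up to a permutation of the labels.*

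## 5 Conclusions

One closure condition in dimension at most $K-1$ governs both efficient clustering and low-degree hardness in BMCs of every order. Memory can create a polynomial gap between what is statistically possible and what low-degree methods achieve. Very weak lower-order signals can close much of that gap.

The running time of our algorithm is a polynomial of large degree, so a practical version remains to be found. It is also open how to remove the margin $n^\delta$, and how to allow vanishing transition probabilities or growing $K$.

## Overview of the appendices

Appendix A records a standard mixing property. Appendices B and C prove Theorems 1 and 2. Appendix D proves the results of Section 4.2.

## Appendix A. Loss of memory

**Lemma 6.** *On a finite interval $I$, condition $Y$ on $Y_t\in J_t$ for all $t\in I$, where the sets $J_t$ are nonempty.*

*(i) For $T\subset I$, the law of $Y_T$ given $Y_{I\setminus T}$ depends only on labels within distance $r$ of $T$. It gives each admissible value probability at least $c^{|T|}$.*

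*(ii) For $s<t$, changing the value of $Y_{\le s}$ changes the conditional law of $Y_{\ge t}$ by at most $C\lambda^{t-s}$ in total variation, where $\lambda<1$ is constant. The same holds with time reversed.*

*Proof.* On $\prod_tJ_t$, the law is proportional to a product of factors in $[c,1]$. Each factor involves at most $r+1$ consecutive labels, and each label occurs in boundedly many factors. This gives (i), and the order-$r$ Markov property in both directions.

By (i), copies with different pasts can be coupled to agree on each successive block of $r$ steps with probability at least $c$. Once they agree on a block, they can be kept equal. This gives (ii). ∎

## Appendix B. The clustering procedure

### B.1 Pseudo-code and proof of Theorem 1

Put
$$\gamma=\delta/8,\qquad \ell_0=4n^{-\delta}\ell,\qquad N=\lceil n^{4\gamma}\ell_0\rceil,\qquad w=\lceil\ln^3n\rceil.$$
We may assume $\ell_0\ge cn$, since otherwise the partition with one class satisfies the theorem.

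Cut the path into *windows* of length $2w+1$, separated by gaps of the same length. By Lemma 6, at a cost $o(1)$ in total variation, we may treat the windows as independent copies of $X_{-w:w}$.

A *probe* takes the current assignment $\tau$ of states to classes and a batch of $O(n^{3\gamma}N)$ windows, and returns a matrix in $\{0,1\}^{n\times n}$. It must commute with relabeling the states. If $\tau=\rho\circ\sigma$, symmetry implies that the mean of an off-diagonal entry $(x,y)$ has the form $P(\sigma(x),\sigma(y))$. The probe *separates* if $|P(a,b)-P(a',b)|\ge1/2$ for some $b$ and some $a,a'$ in one class.

**Proposition 7.** *There is a list of probes that can be generated and evaluated in polynomial time without knowing $\alpha$ or $p$, and that has the following property. If $\tau=\rho\circ\sigma$ with $\rho$ coarse and $\ell_\rho<n^{-\delta}\ell$, then some probe in the list separates.*

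**Algorithm 1.** Start with one class. Repeat the following $K$ times, with fresh windows each time.

1. Average each probe over the same $\lceil\ln^4n\rceil$ disjoint batches.
2. Link states $x,x'$ of one class if, for every probe, their averaged rows differ by at most $2/\ln n$ in all columns $y\notin\{x,x'\}$.
3. Replace the classes by the connected components.

*Proof of Theorem 1.* The algorithm uses $\ell_0n^{7\gamma+o(1)}\le\ell$ observations. Suppose that a round starts with $\tau=\rho\circ\sigma$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all off-diagonal averages are within $1/\ln n$ of their means.

States of the same cluster are then linked, so the new classes are again unions of clusters. A link between two clusters forces their rows of $P$ to agree within $4/\ln n$. Rows within a component thus agree within $4K/\ln n$. Consequently, if some probe separates, the round strictly refines $\rho$. At most $K-1$ strict refinements are possible, so Proposition 7 completes the proof. ∎

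### B.2 Operations on scores

Fix $\tau=\rho\circ\sigma$. We also write $\Pi$ for the subtraction of class means on $\mathbb R^n$. The Euclidean norm is $|\cdot|$, and $\mathbf 1_x$ is the indicator vector of state $x$.

Call a context *local* if $j=O(1)$, its lags lie in $[-w,w]$, and $W$ is a function of $Z_{-w:w}$. Put $s_0=0$. Let $A\subset[j]$, let $k=|A|+1$, and take vectors $u_i=\Pi u_i$ for $i\in[j]\setminus A$. From $N$ fresh windows compute
$$\hat T_A=\frac{n^k}N\sum_{\text{windows}}W\prod_{i\in[j]\setminus A}u_i(X_{s_i})\bigotimes_{i\in A\cup\{0\}}\Pi\mathbf 1_{X_{s_i}}.\tag{4}$$

A *score* is a random vector built by boundedly many operations of four kinds: scaling, restriction to a class, $(u,u')\mapsto\Pi(uu')$, and (4) with $A=\emptyset$. The construction starts from (4) with $j=0$. Each argument of each operation is computed from its own windows.

A signal $f$ is *attainable* if some score $u$ satisfies
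$$\mathbb Eu=f\circ\sigma\quad\text{and}\quad\operatorname{Cov}u\preceq C\,\mathrm{Id}.$$
The construction below takes boundedly many steps, so the implicit constants remain bounded.

Among signals bounded by one, both operations in (T2) preserve attainability. For products, this follows from the Schur product theorem and the identity
$$\operatorname{Cov}(uu')=\Sigma\odot\Sigma'+\mu\mu^{\mathsf T}\odot\Sigma'+\Sigma\odot\mu'\mu'^{\mathsf T}.$$
Here $u,u'$ are independent, with means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$, and $\odot$ is the entrywise product.

Given signals $f_i$ for $i\in[j]\setminus A$, let $T_A\in H^{\otimes k}$ be the form (1) with the slots in $A\cup\{0\}$ left free. Write $\|T_A\|$ for its Hilbert–Schmidt norm. Call $A$ *strong* if
$$A\ne\emptyset\quad\text{and}\quad\ell_0\|T_A\|^2\ge n^{k/2-2\gamma}.$$

**Lemma 8.** *Fix a local context, a set $A_0\subset[j]$, and attainable signals $f_i$ with $\|f_i\|_\infty\le1$ for $i\in[j]\setminus A_0$.*

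*(a) If $A_0=\emptyset$ and no set is strong, then $n^\gamma\sqrt{\ell_0/n}\,\Gamma(f_1,\dots,f_j)$ is attainable.*

*(b) If some $A\supset A_0$ is strong, then a separating probe exists.*

*Proof.* In case (a) take $A=\emptyset$. In case (b) take a maximal strong $A\supset A_0$. Let the $u_i$ be independent scores for the $f_i$, and let $\bar u_i\in H$ list the averages of $u_i$ over the clusters. Then
$$\mathbb E\bar u_i=f_i,\qquad\mathbb E\|\bar u_i-f_i\|_\infty^2\le C/n,\qquad\mathbb E|u_i|^2\le Cn.$$

Let $\bar T_A$ denote $T_A$ with each $f_i$ replaced by $\bar u_i$. Given $Y$, the observations in a window are independent and take each value with probability at most $C/n$. Testing (4) against an arbitrary tensor therefore gives
$$\mathbb E[\hat T_A\mid u]=\bar T_A\circ\sigma^{\otimes k},\qquad\operatorname{Cov}(\hat T_A\mid u)\preceq\frac{Cn^k}N\prod_i\frac{|u_i|^2}n\,\mathrm{Id}.\tag{5}$$
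No proper superset of $A$ is strong. By multilinearity,
$$\mathbb E\|\bar T_A-T_A\|^2\le C\sum_{A'\supsetneq A}n^{-|A'\setminus A|}\|T_{A'}\|^2\le\frac{Cn^{(k-1)/2-2\gamma}}{\ell_0}.\tag{6}$$

*Case (a).* The mean of $\hat T_\emptyset$ is $\Gamma(f_1,\dots,f_j)\circ\sigma$. By (5) and (6), its covariance is at most $C(n/N+n^{1-2\gamma}/\ell_0)\,\mathrm{Id}$. Rescaling proves the claim.

*Case (b).* Here $k\ge2$. With probability $1-o(1)$, we have $\|\bar T_A-T_A\|=o(\|T_A\|)$ and $|u_i|^2\le n\ln n$ for all $i$. Condition on such values of the $u_i$.

Unfold the conditional mean in (5) into an $n\times n^{k-1}$ matrix $M$, with operator norm $s$. Its rank is at most $K$, so $s^2\ge cn^k\|T_A\|^2$. Fresh windows provide independent unbiased estimates $\hat M_1,\hat M_2,\dots$ of $M$ with covariance at most $\nu^2\mathrm{Id}$, where
$$\nu^2/s^2\le n^{-k/2-2\gamma+o(1)}.$$

Put $G_i=\hat M_{2i-1}\hat M_{2i}^{\mathsf T}/s^2$ and $Q=MM^{\mathsf T}/s^2$. For a fixed vector $v$, we have $\operatorname{Cov}(\hat M_{2i}^{\mathsf T}v)\preceq\nu^2|v|^2\mathrm{Id}$, and hence $\mathbb E|\hat M_{2i}^{\mathsf T}v|^2\le(s^2+n^{k-1}\nu^2)|v|^2$. It follows that
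$$\operatorname{Cov}(G_iv)\preceq\Big(\frac{2\nu^2}{s^2}+\frac{n^{k-1}\nu^4}{s^4}\Big)|v|^2\mathrm{Id}\preceq n^{-1-\gamma}|v|^2\mathrm{Id}.$$

Let $v_i=G_i\cdots G_1\mathbf 1_y$ and $a_i=\mathbb E|v_i|^2$. The increments $v_i-Qv_{i-1}$ are martingale differences. The matrix $Q$ is block-constant, with rank at most $K$ and norm one. In particular, $|Q\mathbf 1_x|^2\le C/n$ for every $x$. Therefore
$$a_i\le C/n+Kn^{-1-\gamma}\sum_{1\le h<i}a_{h-1}+n^{-\gamma}a_{i-1},$$
which gives $a_i\le C(n^{-1}+n^{-i\gamma})$ for bounded $i$. For $q=\lceil1/\gamma\rceil+1$ we obtain
$$\operatorname{Var}v_q(x)\le n^{-1-\gamma}\Big(a_{q-1}+\frac Cn\sum_{1\le h<q}a_{h-1}\Big)\le Cn^{-2-\gamma}.$$
Thus $n(G_q\cdots G_1)_{xy}=n(Q^q)_{xy}+o_{\mathbb P}(1)$.

The matrix $nQ^q$ has norm $n$, so some entry has absolute value at least one. Its columns have mean zero on each class. Two blocks in one column and one class therefore differ by at least one.

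Finally, replacing $\bar T_A$ by $T_A$ changes the bounded entries of $nQ^q$ by $o(1)$, and changes $s$ by a factor $1+o(1)$. Comparing the entries of $s^{2q}G_q\cdots G_1$ with a suitable deterministic threshold is hence a separating probe. ∎

### B.3 Proof of Proposition 7

**Large signals.** Suppose that an attainable $f$ has $\|f\|_\infty>n^{-\gamma}$. Its values at two labels of one class then differ by more than $n^{-\gamma}$. The average of $\lceil n^{3\gamma}\rceil$ independent scores has variance $O(n^{-3\gamma})$ in each coordinate. Thresholding this average, and copying the result into every column, gives a separating probe.

**A candidate trap.** Otherwise, we maintain a list $\mathcal G$ of attainable signals bounded by $n^{-\gamma}$. Initially it is empty. Let $\mathcal P$ consist of the signals obtained from $\mathcal G$ by the operations in (T2), using at most $\lceil1/\gamma\rceil$ factors. Restrictions commute with products, so $\mathcal P$ has bounded size and its elements are attainable.

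Let $\mathcal B$ be the symmetric convex hull of $\mathcal P\cup\mathcal B_0$. Its elements are bounded by $n^{-\gamma}$. Products with more than $\lceil1/\gamma\rceil$ factors, or with a factor from $\mathcal B_0$, lie in $\mathcal B_0$. Hence $\mathcal B$ satisfies (T1) and (T2).

Since $\ell_0/4>\ell_\rho$, property (T3) fails at length $\ell_0/4$. So there is a context with
$$f:=\sqrt{\ell_0/n}\,\Gamma(f_1,\dots,f_j)\notin2\mathcal B.$$
By multilinearity, we may take each $f_i$ in $\mathcal P$ or in $\mathcal B_0$. Moreover $j=O(1)$, because $n^{-1/4}<\|f\|_\infty\le Cn^{C_0/2-\gamma j}$.

**Making the context local.** Choose $f_0\in H$ with $\|f_0\|_\infty=1$ and
$$\langle f_0,f\rangle>2b,\qquad\text{where } b=\max_{g\in\mathcal B}\langle f_0,g\rangle\ge cn^{-1/4}.$$
By Cauchy–Schwarz, for a sufficiently large interval $I$,
$$\sqrt{\ell_0/n}\;\Big\|\mathbb E\Big[\prod_{i=0}^jf_i(Y_{s_i})\Bigm|Z_I\Big]\Big\|_{L^2}>2b.$$

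Split the times $s_0,\dots,s_j$ into groups at all gaps longer than $\ln^2n$. By Lemma 6(ii), the conditional moment factorizes over the groups up to an error $n^{-\omega(1)}$. All factors are bounded by one, so we may discard the groups that do not contain time zero. The remaining lags lie in $[-w/2,w/2]$.

Replacing $Z_I$ by $Z_{-w:w}$ costs another $n^{-\omega(1)}$. Indeed, both conditional moments are averages over the labels outside $[-w,w]$, and Lemma 6(ii) applies to each side in turn.

Take for $W$ the normalization in $L^2$ of
$$\mathbb E\Big[\prod_if_i(Y_{s_i})\Bigm|Z_{-w:w}\Big],\tag{7}$$
where the product runs over the remaining slots, including slot zero. This gives a local context. Its output, again called $f$, satisfies $\langle f_0,f\rangle>b$. In particular, $f\notin\mathcal B$.

**Progress.** Let $A_0$ index the remaining inputs that were taken from $\mathcal B_0$. Since $\|f\|_\infty>n^{-1/4}$, we have
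$$\ell_0\|T_{A_0}\|^2\ge cn^{(|A_0|+1)/2}.$$
So $A_0$ is strong if it is nonempty. Lemma 8 therefore either supplies a separating probe or shows that $n^\gamma f$ is attainable. In the latter case, we stop if $n^\gamma f$ is a large signal. If it is not, we add it to $\mathcal G$ and repeat.

To bound the number of repetitions, let $d=\dim H$ and consider the largest absolute determinant of $d$ elements $g_1,\dots,g_d$ of $\mathcal B$, in orthonormal coordinates. It lies between $cn^{-d/4}$ and one. Write $f=\sum_it_ig_i$ for a maximizing tuple. Since $f\notin\mathcal B$, some $|t_i|$ exceeds $1/d$. Adding $n^\gamma f$ thus multiplies the largest determinant by at least $n^\gamma/d$. We reach a separating probe after $O(1/\gamma)$ repetitions.

**Removing knowledge of the parameters.** The resulting probe is specified by:

- an expression of bounded size, with lags in $[-w,w]$;
- an identification of the current classes with subsets of $[K]$;
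- boundedly many real numbers, namely $p$, the functions in the weights (7), and the final threshold.

All operations are homogeneous, so the normalizing constants can be absorbed into the threshold. These constants lie between $n^{-C}$ and $n^C$. The threshold is then at most $n^C$ in absolute value, and the gap that it has to detect is at least $n^{-C}$.

The weights (7) are computable by the forward–backward recursion and are $O(w)$-Lipschitz in the real parameters. Before thresholding, the output is a polynomial of bounded degree in the weights, with coefficients of total size $n^{O(1)}$. Rounding all real parameters to precision $n^{-C'}$, with $C'$ large, therefore preserves separation. Enumerating all rounded specifications with positive kernels gives the required list. ∎

## Appendix C. The lower bound

Let $D\le n^c$ be the degree, where $c$ is sufficiently small, and now put $\gamma=\delta/4$.

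Take a trap $\mathcal B'$ at length $n^\delta\ell/2$, and let $\mathcal B$ be the convex hull of $n^{-\gamma}\mathcal B'\cup\mathcal B_0$. Then $\mathcal B$ is a trap at length $\ell_1=n^{2\gamma}\ell/2$, and its elements are bounded by $n^{-\gamma}$. Indeed, (T3) follows from $\mathcal B\subset\mathcal B'$, and (T2) can be checked on the two generating sets.

By John's theorem, a symmetric convex body in dimension $d$ contains a centered ellipsoid whose dilation by $\sqrt d$ contains the body. The axes of this ellipsoid give an orthonormal basis $e_1,\dots,e_d$ of $H$ and numbers $m_i$ with
$$\sqrt{m_i}\,e_i\in\mathcal B,\qquad\langle f,e_i\rangle^2\le dm_i\ \ (f\in\mathcal B),\qquad cn^{-1/2}\le m_i\le n^{-2\gamma}.\tag{8}$$

Condition on $\tau=\rho\circ\sigma$ and $Z=Z_{1:\ell}$, and put $U_z=\tau^{-1}(z)$. The assignment $\sigma$ is then independent of $Y$. Its restrictions to the sets $U_z$ are independent and uniform with the prescribed label counts. Let $\mathbb Q$ be the product over $t$ of the uniform laws on $U_{Z_t}$.

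We use the following standard facts. A joint cumulant of $j$ variables is a combination of products of moments, with coefficients of total absolute value at most $j^j$. It vanishes if the variables split into two independent groups.

### C.1 A cumulant bound for dependent observations

For nonempty $S\subset[\ell]$ and $\mathbf i\in[d]^S$, let $c_{S,\mathbf i}$ be the joint cumulant of $(e_{i_t}(Y_t))_{t\in S}$ given $Z$. Define
$$\Lambda_S(x_S)=\sum_{\mathbf i}c_{S,\mathbf i}\prod_{t\in S}\beta_{Z_t}e_{i_t}(\sigma(x_t)).$$
For a function $g$ of $\sigma$, put
$$u_T=\sum_{\{S_1,\dots,S_j\}\text{ partition of }T}\operatorname{cum}_\sigma(g,\Lambda_{S_1},\dots,\Lambda_{S_j}),\qquad u_\emptyset=\mathbb Eg.\tag{9}$$

**Lemma 9.** *Every function $F$ of degree at most $D$ satisfies*
$$(\mathbb E[gF])^2\le\mathbb E[F^2]\sum_{|T|\le D}C^{|T|}\|u_T\|^2_{L^2(\mathbb Q)}.$$

*Proof.* The space $L^2(\mathbb Q)$ is the orthogonal sum of the spaces $\mathcal H_T$ of functions of $x_T$ that are centered in each coordinate. Both $\Lambda_T$ and $u_T$ belong to $\mathcal H_T$. Define a bilinear product $\star$ on $\mathcal H_S\times\mathcal H_T$ as the ordinary product if $S\cap T=\emptyset$, and as zero otherwise.

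Given $Y$ and $\sigma$, the density of $X_t$ relative to the uniform law on $U_{Z_t}$ is
$$1+\beta_{Z_t}\sum_ie_i(Y_t)e_i(\sigma(x_t)).$$
Multiply over $t$, average over $Y$, and express moments through cumulants. The density $L_\sigma$ of the path relative to $\mathbb Q$ becomes the sum of $\prod_h\Lambda_{S_h}$ over all families of disjoint nonempty sets.

Now apply the identity
$$\mathbb E\Big[g\prod_hV_h\Big]=\sum_A\operatorname{cum}(g,V_A)\,\mathbb E\prod_{h\notin A}V_h$$
to each such product. This gives $\mathbb E_\sigma[gL_\sigma]=\sum_Tu_T\star\mathbb E_\sigma L_\sigma$. Terms with $|T|>D$ are orthogonal to $F$.

Moreover, $u_T\star L_\sigma=u_TL_\sigma^{T^c}$, where $L_\sigma^{T^c}$ is the marginal density outside $T$. Consequently,
$$\mathbb E[gF]=\mathbb E\Big[F\sum_{|T|\le D}R_T\Big],\qquad R_T=u_T\,\frac{L_\sigma^{T^c}}{L_\sigma}.$$
By Lemma 6(i), the last ratio is at most $C^{|T|}$ and depends only on coordinates within distance $r$ of $T$. In particular, $\mathbb ER_T^2\le C^{|T|}\|u_T\|^2_{L^2(\mathbb Q)}$.

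Suppose that some $t\in T$ is at distance more than $r$ from $T'$. In
$$\mathbb E[R_TR_{T'}\mid\sigma]=\mathbb E_{\mathbb Q}\big[u_TL_\sigma^{T^c}R_{T'}\big],$$
only the centered factor $u_T$ depends on $x_t$, so the expectation vanishes. The same holds with $T$ and $T'$ exchanged. Each $R_T$ is thus orthogonal to all but at most $2^{(2r+1)|T|}$ of the $R_{T'}$. Hence
$$\mathbb E\Big(\sum_TR_T\Big)^2\le\sum_T2^{(2r+1)|T|}\,\mathbb ER_T^2,$$
and Cauchy–Schwarz completes the proof. ∎

### C.2 Two estimates supplied by the trap

**Lemma 10 (cumulants over states).** *Let $j\le D+2$, and let $x_1,\dots,x_j$ be independent, each uniform on some $U_z$. For all $\mathbf i\in[d]^j$ and $h\in[j]$,*
$$n^j\,\mathbb E_x\Big[\operatorname{cum}_\sigma\big(e_{i_1}(\sigma(x_1)),\dots,e_{i_j}(\sigma(x_j))\big)^2\Big]\prod_{s\ne h}m_{i_s}\le(CD)^{Cj}\,n\,m_{i_h}.$$

*Proof.* The cumulant vanishes unless all the states lie in one $U_z$. Write $\mathbb E_z$ for the $\alpha$-mean on the class $z$.

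*Step 1: sampling without replacement.* Let $|f_s|\le1$, and suppose that the $x_s$ take $b$ distinct values. We claim that
$$\big|\operatorname{cum}_\sigma(f_1(\sigma(x_1)),\dots,f_j(\sigma(x_j)))\big|\le(3j)^j\,(2j/\#U_z)^{b-1}.\tag{10}$$

Put $\zeta=1/\#U_z$. For a set $B$ of states and functions $G_x$ on $z$, Möbius inversion on partitions gives
$$\mathbb E\prod_{x\in B}G_x(\sigma(x))=\frac{\sum_{\pi}\prod_{P\in\pi}(-\zeta)^{|P|-1}(|P|-1)!\;\mathbb E_z\prod_{x\in P}G_x}{\prod_{i<|B|}(1-i\zeta)},\tag{11}$$
where $\pi$ runs over the partitions of $B$. Regard $\zeta$ as a complex variable, keeping $\mathbb E_z$ fixed. Adding a state with $G_x=1$ multiplies numerator and denominator by $1-|B|\zeta$, so these formal moments are consistent.

For $|\zeta|\le1/(2j)$, $|B|\le j$ and $|G_x|\le1$, the modulus of (11) is at most
$$\prod_{i<|B|}\frac{1+i|\zeta|}{1-i|\zeta|}\le3^{|B|}.$$
The cumulant is therefore analytic and bounded by $(3j)^j$ on this disc. By the Schwarz lemma, it suffices to show that it vanishes to order $b-1$ at zero when $b\ge2$.

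Take $B=\{x_1,\dots,x_j\}$ and $G_x=\exp(\sum_{s:x_s=x}t_sf_s)$. The cumulant is the coefficient of $t_1\cdots t_j$ in the logarithm of the numerator of (11). Dividing the numerator by $\prod_x\mathbb E_zG_x$ does not change this coefficient.

The quotient is a sum, over families of disjoint sets $P$ with $|P|\ge2$, of products of weights $\omega_P$. Each $\omega_P$ is $\zeta^{|P|-1}$ times a function of the $t_s$ with $x_s\in P$. If all weights outside a given collection of sets are put to zero, this sum factorizes over the connected components of the collection. Its logarithm therefore contains only monomials whose sets form a connected hypergraph.

A monomial that involves every $t_s$ must also cover $B$. A connected cover satisfies $\sum_P(|P|-1)\ge b-1$. This proves (10).

*Step 2: averaging over the states.* The probability of $b$ distinct values is at most $j^j(\#U_z)^{b-j}$. By (10), the cases $b\ge2$ contribute at most $(Cj)^{Cj}$ to the left side of the lemma. This suffices, because $nm_{i_h}\ge1$.

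The case $b=1$ has probability at most $C^jn^{1-j}$. Absorb the factors $\sqrt{m_{i_s}}$ into the cumulant, so that all its arguments except $e_{i_h}$ lie in $\mathcal B$. In each product of moments, the moment containing $e_{i_h}$ has the form
$$\beta_z^{-1}\big\langle e_{i_h},\mathbf 1_z\Pi\big(\textstyle\prod_sf_s\big)\big\rangle,\qquad f_s\in\mathcal B.$$
By (2), (T2) and (8), its modulus is at most $Cj\sqrt{m_{i_h}}$. The other moments are bounded by one. This gives the stated bound. ∎

**Lemma 11 (cumulants over time).** *There is $c_1>0$ such that, with probability $1-O(n^{-c_1})$ over $Z$, for all $j\le D$, $\mathbf i\in[d]^j$ and $h\in[j]$,*
$$\sum_{|S|=j}c_{S,\mathbf i}^2\prod_{s\ne h}m_{i_s}\le n^{-c_1j}\,n\,m_{i_h}.\tag{12}$$
*Here the indices are assigned to the elements of $S$ in increasing order.*

*Proof.* Again absorb the factors $\sqrt{m_{i_s}}$. All arguments except $e_{i_h}$ then lie in $\mathcal B$ and are bounded by $n^{-\gamma}$.

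Let $M$ be one of the conditional moments that contain $e_{i_h}$. Shift time so that this factor is at zero, and apply (T3) with $W=M/\|M\|_{L^2}$. Together with (8), this gives $\mathbb EM^2\le dnm_{i_h}/\ell_1$. Each summand in (12) therefore has expectation at most
$$Cj^{2j}\min\{nm_{i_h}/\ell_1,\ n^{-2\gamma(j-1)}\}.$$
We use this bound for the at most $\ell G^j$ sets $S$ whose gaps are all at most $G=\lceil\ln^2n\rceil$.

At most $\ell v^j$ sets have largest gap $v>G$. By Lemma 6(ii), moments factorize across that gap up to $C\lambda^v$ times the product of the sup norms. The cumulant is then at most $(Cj)^{j+1}\lambda^vn^{-\gamma(j-1)}$ in modulus. Since $\sum_{v>G}v^j\lambda^{2v}\le(Cj)^j\lambda^G$, these sets contribute at most $(CD)^{5j}n^{-\omega(1)}n^{-2\gamma(j-1)}$.

The expectation of the left side of (12) is thus at most
$$(CD^5G)^j\,nm_{i_h}\min\{n^{-2\gamma},\ n^{C_0-2\gamma(j-1)}\}.$$
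For a suitable $c_1>0$ depending only on $\gamma$ and $C_0$, the minimum is at most $n^{-3c_1j}$ for every $j\ge1$. If $c$ is small, then $CD^5G\le n^{c_1}$. Markov's inequality and a union bound over $j$, $\mathbf i$ and $h$ finish the proof. ∎

### C.3 Proof of Theorem 2

Fix $Z$ satisfying (12), and let $x,y$ be independent and uniform on some $U_z$. The function $\mathbf 1[\sigma(x)=\sigma(y)]-F^\circ_{xy}$ is a linear combination, with bounded coefficients, of the functions
$$e_i(\sigma(x)),\qquad e_i(\sigma(y)),\qquad e_i(\sigma(x))e_{i'}(\sigma(y)).$$
Let $g$ be one of them. We bound the sum in Lemma 9, averaged over $x$ and $y$.

**Diagrams.** The Leonov–Shiryaev formula [21] expresses a cumulant of products as a sum of products of cumulants of the individual factors. The sum runs over the partitions of the factors that connect all the original products.

Apply it to (9), with $|T|=J$. Each resulting term is described by a connected multigraph, which we call a *diagram*. Its edges are the factors $e_i(\sigma(\cdot))$, and each edge carries its index $i$. There are three kinds of nodes:

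- one *root*, incident to the factors of $g$;
- one *time node* for each set $S_h$, incident to the factors of $\Lambda_{S_h}$;
- one *state node* for each block of the Leonov–Shiryaev partition, incident to the factors in that block.

Identify the elements of $T$ with their ranks. There are then at most $(CD)^{2(J+2)}$ diagrams, each with $E\le J+2$ edges.

For a time node $v$ of degree $j$, let $\Phi_v=\sum_{|S|=j}c_{S,\mathbf i}^2$. For a state node, let $\Phi_v$ be the quantity $n^j\mathbb E_x[\operatorname{cum}_\sigma^2]$ of Lemma 10, maximized over the classes. The states attached to different edges are independent under $\mathbb Q$ and the averaging over $x,y$. The squared norm of one diagram's term, summed over all $T$, is therefore at most
$$n^{-E}\prod_{v\ne\text{root}}\Phi_v.$$

Write $m_s$ for the number in (8) that belongs to the index of edge $s$. Lemmas 10 and 11 say that, for every edge $h$ at a node $v$ other than the root,
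$$\frac{\Phi_v}n\le\theta_v\,\frac{m_h}{\prod_{s\text{ at }v,\ s\ne h}m_s}.\tag{13}$$
Here $\theta_v=n^{-c_1\deg v}$ for time nodes, and $\theta_v=(CD)^{C\deg v}$ for state nodes.

**A spanning tree.** Choose a spanning tree of the diagram. At each node other than the root, apply (13) with $h$ the tree edge leading towards the root. This uses one factor $1/n$ per tree edge. For each remaining edge $s$, use $1/n\le Cm_s^2$, which holds by (8). This step is the reason for the radius $n^{-1/4}$ in (T1).

The factors $m_s$ now cancel. A tree edge contributes $m_s$ at the child and $1/m_s$ at the parent. Any other edge contributes $m_s^2$, and $1/m_s$ at each endpoint. Only the root supplies no denominators. Hence
$$n^{-E}\prod_v\Phi_v\le C^E\prod_v\theta_v\prod_{s\text{ at root}}m_s\le(CD)^{C(J+2)}n^{-c_1J}n^{-2\gamma}.$$

**Summation.** Apply Cauchy–Schwarz over the diagrams and sum over $J$. For small $c$ this gives
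$$\mathbb E_{x,y}\sum_{|T|\le D}C^{|T|}\|u_T\|^2_{L^2(\mathbb Q)}\le n^{-2\gamma}\sum_{J\ge0}(CD)^{C(J+2)}n^{-c_1J}\le n^{-\gamma}.$$

By Lemma 9, the orthogonal projection of $\mathbf 1[\sigma(x)=\sigma(y)]-F^\circ_{xy}$ onto the functions of degree at most $D$ has squared norm $O(n^{-\gamma})$, on average over $x,y$. The difference $F_{xy}-F^\circ_{xy}$ is such a function, so it lowers the error by at most this amount. For states in different classes, the baseline is already exact. The exceptional values of $Z$ cost $O(n^{-c_1})$. Decreasing $c$ if necessary completes the proof. ∎

## Appendix D. Proofs of the explicit thresholds

**Proof of Corollary 3.** The only coarse partition has one class, so the weights are constants in $[-1,1]$. The sets satisfying (T1) are $\{te:t^2\le m\}$ with $n^{-1/2}\le m\le1$.

Up to sign, $e$ takes values $1$ and $-x$ with $0<x\le1$. Then $\Pi(e^2)=(1-x)e$, so (T2) holds. Property (T3) reads
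$$(\ell/n)\,\Delta_jm^{j-1}\le\langle e,e\rangle^2m\qquad\text{for all }j\ge1.$$
This proves (3).

In the special case, $\Delta_j\asymp\varepsilon^{2j}$ for $j<k$, while $\Delta_k\asymp1$ and all $\Delta_j\le1$. Hence
$$\sup_j\Delta_jm^{j-2}\asymp\max\{\varepsilon^2/m,\ m^{k-2}\}.$$
The right side is smallest at $m=\max\{n^{-1/2},\varepsilon^{2/(k-1)}\}$, which gives the claim. ∎

**Lemma 12.** *Suppose that some context map with $k-1=O(1)$ lags has norm at least $c$. If a trap at length $\ell$ contains all signals bounded by $t$, then $\ell\le Cn\,t^{-2\max(k-2,0)}$.*

*Proof.* For $k=1$, this follows from (T1) and (T3). For $k\ge2$, let the unit vectors $g_0,\dots,g_{k-1}$ maximize the form (1), with value $\mu\ge c$. Contracting the form with all of them except $g_i$ gives $\mu g_i$. By stationarity, any slot can serve as the output of a context map.

Let $s\ge ct$ be the largest number with $sg_i\in\mathcal B$ for all $i$. By (T3), we have $\sqrt{\ell/n}\,\mu s^{k-1}g_i\in\mathcal B$ for all $i$. Thus $\sqrt{\ell/n}\,\mu s^{k-1}\le s$. ∎

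**Proof of Corollary 4.** Constants may now depend on $p$ and $\alpha^\infty$.

(a) Lemma 12 with $t=n^{-1/4}$ gives the upper bound. For $k_\rho\le2$, the lower bound is $\ell_\rho\ge cn$. For $k_\rho\ge3$, every nonzero context map has at least $k_\rho-1$ inputs, and so is bounded by $Cn^{-(k_\rho-1)/4}$ on $\mathcal B_0$. Therefore $\mathcal B_0$ is a trap at length $cn^{k_\rho/2}$.

(b) Fix a coarse $\rho$. By identifiability, $\varphi$ stays at a positive distance from the functions of $(\rho(a_0),\dots,\rho(a_r))$. Split each coordinate into $H$ and $H^\perp$. Some component of $\varphi$ with $k\ge1$ coordinates in $H$ then has norm at least $c$. The other coordinates supply a bounded weight. We obtain a context map of norm at least $c$ with $k\le r+1$, and Lemma 12 gives the bound. The four-label marker chain with equal clusters attains it, by (a) applied to the partition with one class.

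(c) Fix a coarse $\rho$ and a trap $\mathcal B$ at length $\ell$. Let $\pi$ be the law of $Y_0$. The context with no lags and $W=1$ shows that
$$t\,g\in\mathcal B,\qquad\text{where }t=\sqrt\ell/n\text{ and }g=\sqrt n\,\Pi(\pi/\alpha).$$
If $\pi/\alpha^\infty$ is nonconstant on some class, then (T1) gives $\ell=O_{\mathbb P}(n)$.

Otherwise, the central limit theorem shows that $g=O_{\mathbb P}(1)$. It also shows that $g(a)-g(b)$ has a nondegenerate Gaussian limit for all $a\ne b$ in one class. Outside an event of arbitrarily small probability, $g$ is thus bounded and its values within each class are separated by a constant. On the remaining event, (T1) gives $t\le C$.

By polynomial interpolation, the signals $\mathbf 1_z\Pi(g^i)$ with $1\le i\le K-1$ span $H$ with bounded coefficients. By (2), $\mathcal B$ therefore contains all signals bounded by $ct^{K-1}$. Apply Lemma 12 to the context from (b). This gives
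$$\ell\le Cn\,(n^2/\ell)^{(K-1)(r-1)},$$
which rearranges to the claim. ∎

**Proof of Proposition 5.** Consider all $\tau:[n]\to[K]$ whose proportions $\alpha^\tau_a$ are at least $c_0$. Let $\hat\mu_\tau$ be the empirical law of the words $\tau(X_{t:t+r})$. Choose $\tau$ to maximize
$$\Psi(\tau)=\sum_{a_0,\dots,a_r}\frac{\hat\mu_\tau(a_0,\dots,a_r)^2}{\alpha^\tau_{a_0}\cdots\alpha^\tau_{a_r}}.$$

Given $Y$, the observations are independent. Since $\ell=\omega(n)$, McDiarmid's inequality and a union bound over at most $K^n$ maps show that $\hat\mu_\tau$ is uniformly close to its conditional mean. The word frequencies of $Y$ converge by the ergodic theorem.

Let $\mathbf x$ be uniform on $[n]^{r+1}$. It follows that, uniformly in $\tau$,
$$\Psi(\sigma)-\Psi(\tau)=\mathbb E_{\mathbf x}\operatorname{Var}\big(\varphi(\sigma(\mathbf x))\mid\tau(\mathbf x)\big)+o_{\mathbb P}(1).$$
For the maximizer, this mean conditional variance therefore tends to zero in probability.

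Suppose that, along a subsequence, two labels $a\ne b$ each had linearly many states in one part of $\tau$. The limit of $\varphi$ would then be unchanged by replacing $a$ with $b$ in any coordinate, contrary to identifiability. Each of the $K$ parts hence contains a single label apart from $o_{\mathbb P}(n)$ states. All $K$ labels have positive proportion, so the parts correspond bijectively to the labels. ∎
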